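\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
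\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Relaxation of injection-suction control]{The exact relaxation of
bounded injection-suction control for stochastic 2D Navier-Stokes equations
with Navier slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider velocity tracking for the 2D Navier-Stokes equations with
Lipschitz multiplicative noise in a smooth bounded domain. The controls are
the normal velocity $a$ and the tangential datum $b$ of a Navier-slip
condition. Both obey pointwise bounds, with $|a|\le M$, and no compactness is
assumed. We determine the mean-square closure of the set of states and the
relaxed cost. Oscillations of $a$ create a tangential force $\beta$ on the
wall. The forces that occur are exactly those with $|\beta|\le c_*(M^2-a^2)$,
where $c_*=((1+\sqrt5)/2)^{-5/2}$ does not depend on the domain, the viscosity
or the friction. For a dense $G_\delta$ set of random targets, the relaxed
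problem has a unique solution on the given stochastic basis. Regular optimal
controls need not exist: for zero noise, a deterministic initial velocity and
a connected boundary, there is a ball of targets for which the original
problem has no solution with finite viscous dissipation.
\end{abstract}

\maketitle

\section{Introduction}

This article is about the optimal control of a randomly forced viscous fluid
by wall actuators of limited amplitude. The fluid occupies a bounded domain
$\cO\subset\R^2$ with boundary $\Gamma\in C^\infty$, and its velocity $y$ and
pressure $\pi$ satisfy
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
dy=(\nu\Delta y-(y\cdot\nabla)y-\nabla\pi)\,dt+G(t,y)\,d\cW_t,\quad \dv y=0
 &\text{in }\cO_T,\\[1mm]
y\cdot\bn=a,\qquad [2D(y)\bn+\alpha y]\cdot\tau=b&\text{on }\Gamma_T,\\[1mm]
y(0)=y_0&\text{in }\cO .
\end{array}\right.
\end{equation}
Here $\cO_T=(0,T)\times\cO$ and $\Gamma_T=(0,T)\times\Gamma$. The viscosity
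$\nu$ and the friction $\alpha$ are positive constants, $D(y)$ is the
symmetric gradient, and $(\bn,\tau)$ is the positively oriented frame of
outer normal and tangent. The injection-suction rate $a$ carries no net flux:
\begin{equation}\label{flux}
\int_\Gamma a(t)\,d\gamma=0\qquad\text{for a.e. }t .
\end{equation}
Given a target $y_d\in\cY:=L_2(\Omega\times\cO_T)$ and weights
$\lambda_1,\lambda_2>0$, the cost is
\[
J(a,b)=\frac12\|y-y_d\|_{\cY}^2+\E\int_{\Gamma_T}
\Big(\frac{\lambda_1}2a^2+\frac{\lambda_2}2b^2\Big)d\gamma\,dt .
\]
Chemetov and Cipriano \cite{CC23} proved that $J$ attains its minimum on sets
of exponentially integrable controls that are \emph{compact} in a Sobolev
norm. This compactness includes the variable $\omega\in\Omega$, so it does not
follow from any bound on the actuators. We keep only such bounds. For fixed
$M>0$ and $N\ge0$, let
\[
\cA=\{(a,b)\text{ predictable}:\ |a|\le M,\ |b|\le N,\ \eqref{flux}
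\text{ holds}\},
\]
and consider the problem
\[
(\cP)\qquad\text{minimize } J(a,b)\text{ over }(a,b)\in\cA .
\]
The case $N=0$ is control by injection and suction alone.

It turns out that limits of states need not satisfy the boundary condition
given by the limits of the controls. Oscillations of $a$ carry tangential
momentum through the wall and leave behind a force $\beta$. We determine which
forces arise and what they cost. Put
\begin{equation}\label{cstar}
\Phi=\frac{1+\sqrt5}2,\qquad c_*=\Phi^{-5/2}=0.3002\ldots,
\end{equation}
and define the convex set of relaxed controls
\[
\cR=\{(a,b,\beta)\text{ predictable}:\ (a,b)\in\cA,\quad
|\beta|\le c_*(M^2-a^2)\}.
\]
The state of $(a,b,\beta)$ solves \eqref{NS} with $b$ replaced by
$b+\beta/\nu$. Its cost is $\bar J=\frac12\|y-y_d\|_\cY^2+\cC$, where
\begin{equation}\label{relcost}
\cC(a,b,\beta)=\E\int_{\Gamma_T}\Big[\frac{\lambda_1}2
\Big(a^2+\frac{|\beta|}{c_*}\Big)+\frac{\lambda_2}2b^2\Big]d\gamma\,dt .
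\end{equation}
We write $(\bar\cP)$ for the minimization of $\bar J$ over $\cR$, and identify
$(a,b)$ with $(a,b,0)$. For Lipschitz noise and an initial velocity with a
finite fourth moment, we prove the following.

\begin{enumerate}
\item The closure in $\cY$ of the states of $\cA$ is exactly the set of
states of $\cR$, and $(\bar\cP)$ is the relaxation of $(\cP)$. The two
problems have the same infimum for every target. This is the main result,
Theorem \ref{main}.
\item For all $y_d$ in a dense $G_\delta$ subset of $\cY$, problem
$(\bar\cP)$ has a unique solution, adapted to the given filtration, and the
states of every minimizing sequence converge to its state (Theorem
\ref{generic}). The deterministic relaxed problem is solvable for every target
(Theorem \ref{determ}).
\item Every solution of $(\cP)$ satisfies $|a|=M$ wherever $|b|$ exceeds
$\nu\lambda_1/(2c_*\lambda_2)$ (Theorem \ref{threshold}). If $G=0$, $y_0$ is
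deterministic and $\Gamma$ is connected, then for a ball of targets $(\cP)$
has no solution with $y\in L_2(0,T;H^1(\cO))$ a.s.\ (Theorem \ref{nonex}).
So in the regularity class of \cite{CC23}, compactness cannot be replaced by
pointwise bounds.
\end{enumerate}

Let us place these results in the literature. The deterministic problem was
treated in \cite{CC18} for controls bounded in a Sobolev norm, and first-order
conditions for the stochastic one were obtained in \cite{CC24}. The recent
paper \cite{PNU} on stochastic Dirichlet control has box constraints, but
intersects them with a compact set. All these hypotheses exclude the
oscillations studied here.

That travelling waves of blowing and suction pump a fluid against their
direction of propagation is known in fluid mechanics \cite{MKSK,HF}. The
closest rigorous work we know is that of Liao, L\"u, Wang and Zhang
\cite{LLWZ}. They prove controllability at a no-slip wall by normal waves of
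unbounded amplitude, which produce a prescribed mean tangential velocity. With
bounded amplitudes and a cost, one needs an upper bound valid for all
oscillations and a construction that attains it. We are not aware of an
earlier result of this kind for boundary control of fluids. Our upper bound
follows the idea of Tartar's quadratic theorem \cite{Tar}, in a parabolic
scaling as in \cite{AL}. The construction adds waves one at a time, as in
convex integration \cite{DS}. Generic solvability of nonconvex control
problems goes back to Baranger \cite{Bar} and Bidaut \cite{Bid}.

Section \ref{sec2} collects notation and standard facts. Section \ref{sec3}
solves the state equation for controls that are merely bounded. Section
\ref{sec4} proves the relaxation theorem, and Section \ref{sec5} applies it to
the control problem.

\section{General setting}\label{sec2}

We write $(\cdot,\cdot)$ for the product in $L_2(\cO)$, $\|\cdot\|_p$ for the
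norm of $L_p(\cO)$, and $v_\tau=v\cdot\tau$ on $\Gamma$. Let
\begin{gather*}
H=\{v\in L_2(\cO):\dv v=0,\ v\cdot\bn=0\},\qquad V=H\cap H^1(\cO),\\
(v,w)_V=2(Dv,Dw)+\alpha\int_\Gamma v\cdot w,\qquad
\cX=C([0,T];H)\cap L_2(0,T;V).
\end{gather*}
By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$ norm on $V$.
Moreover,
\begin{equation}\label{lady}
\|v\|_4^2+\|v\|_{L_2(\Gamma)}^2\le C\|v\|_2\|v\|_V,\qquad v\in V,
\end{equation}
so that $\cX\subset L_4(\cO_T)$. The form
$B(v,w,\varphi)=((v\cdot\nabla)\varphi,w)$ satisfies
\begin{equation}\label{B}
|B(v,w,\varphi)|\le C\|v\|_4\|w\|_4\|\varphi\|_V,\qquad
B(\varphi,\varphi,\varphi)=0,\qquad\varphi\in V .
\end{equation}
Constants $C$ may depend on the fixed data, including $M$ and $N$, but not on
the particular control.

The Stokes operator $A$ is the positive self-adjoint operator in $H$
associated with $(\cdot,\cdot)_V$. Its eigenfunctions are smooth, and its
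domain consists of the fields in $V\cap H^2$ with
$[2D(v)\bn+\alpha v]\cdot\tau=0$; see \cite{AACG}. Let $V_\theta$ be the
domain of $A^{\theta/2}$ and $V_{-\theta}$ its dual. Then $V_1=V$,
$V_\theta\subset H^\theta(\cO)$ for $0\le\theta\le2$, and
\begin{equation}\label{semi}
\|e^{-\nu tA}v\|_{V_\theta}\le Ct^{-(\theta-\theta')/2}\|v\|_{V_{\theta'}},
\qquad\theta'\le\theta .
\end{equation}
For $f\in L_2(0,T;H^{-1/2}(\Gamma))$, let $\rho=\Pi f\in\cX$ solve
\[
\frac d{dt}(\rho,\varphi)+\nu(\rho,\varphi)_V=\int_\Gamma f\varphi_\tau
\quad(\varphi\in V),\qquad\rho(0)=0 .
\]

\begin{lemma}\label{Pi}
The operator $\Pi:L_2(\Gamma_T)\to\cX$ is compact.
\end{lemma}

\begin{proof}
By the trace theorem the right-hand side lies in $L_2(0,T;V_{-3/4})$. The
energy estimate then bounds the part of $\Pi f$ with eigenvalues above $\ell$
by $C\ell^{-1/8}\|f\|_{L_2(\Gamma_T)}$ in $\cX$. The finitely many remaining
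coefficients are bounded in $H^1(0,T)$, which embeds compactly in $C([0,T])$.
\end{proof}

Let $s$ be the arc length in the direction $\tau$, and define the curvature by
$\partial_s\bn=\kappa\tau$. On a component of $\Gamma$ of length $L$, we
extend functions by zero for $t\notin(0,T)$ and expand them in the modes
$e^{i(\sigma t+ks)}$, with $\sigma\in\R$ and $k\in(2\pi/L)\mathbb Z$. We
denote by $\Op(p)$ the Fourier multiplier with symbol $p(\sigma,k)$, acting on
each component. All symbols are set to zero at $k=0$. We use the weak norm
\[
|a|_*=\|a\|_{L_2(0,T;H^{-1/2}(\Gamma))}.
\]

If $\int_\Gamma a=0$, let $h$ be harmonic with $\partial_\bn h=a$, and put
$\cH a=\partial_sh|_\Gamma$. The Neumann-to-Dirichlet map is a classical
pseudodifferential operator with principal symbol $|k|^{-1}$
\cite[Ch.~7, \S11]{Tay}. Hence $\cH$ differs from $\Op(i\sgn k)$ by an
operator of order $-1$, and
\begin{equation}\label{harm}
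\begin{gathered}
\|\nabla h\|_2+\|\cH a\|_{H^{-1/2}(\Gamma)}
+\|\cH a-\Op(i\sgn k)a\|_{L_2(\Gamma)}\le C\|a\|_{H^{-1/2}(\Gamma)},\\
\|\nabla h\|_8\le C\|a\|_{L_8(\Gamma)} .
\end{gathered}
\end{equation}
The last bound holds because $\cH$ is bounded on $L_8(\Gamma)$ and $\nabla h$
is the harmonic extension of $a\bn+(\cH a)\tau$.

The stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ is fixed,
satisfies the usual conditions, and carries an $\R^m$-valued Wiener process
$\cW$. Throughout, $y_0\in L_4(\Omega;H)$ is $\mathcal F_0$-measurable, and
$G:[0,T]\times L_2(\cO)\to H^m$ is measurable with
\begin{equation}\label{G}
\|G(t,v)-G(t,w)\|_2\le K\|v-w\|_2,\qquad\|G(t,0)\|_2\le K .
\end{equation}
We call $(a,b)\in\cA$ \emph{smooth} if it is $C^\infty$ in $(t,s)$, vanishes
near $t=0$, and each of its derivatives has a deterministic bound. Such a
control has all the regularity and exponential moments used in \cite{CC23}.

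\section{State equation}\label{sec3}

The stationary lifting of \cite{CC23} requires derivatives of $a$, so we lift
by the evolutionary Stokes system instead. For $a\in C_c^\infty(\Gamma_T)$
satisfying \eqref{flux}, let $z=Za$ solve
\begin{equation}\label{stokes}
\begin{gathered}
\partial_tz-\nu\Delta z+\nabla\pi=0,\qquad\dv z=0,\qquad z(0)=0,\\
z\cdot\bn=a,\qquad[2D(z)\bn+\alpha z]\cdot\tau=0,
\end{gathered}
\end{equation}
and let $\cT a=z_\tau$ be its slip velocity. Since
$D(\nabla h)\bn\cdot\tau=\partial_sa-\kappa\cH a$, we have
\begin{equation}\label{w}
Za=\nabla h+w,\qquad
w=-\nu\,\Pi\big(2\partial_sa+(\alpha-2\kappa)\cH a\big).
\end{equation}
The next lemma identifies the principal part of $\cT$. With the principal
square root, put
\begin{equation}\label{symb}
\mu=\sqrt{k^2+\frac{i\sigma}\nu},\qquad\eta=\frac{-2ik}{\mu+|k|},\qquad
\fm=i\sgn k+\eta=i\sgn k\;\frac{\mu-|k|}{\mu+|k|}.
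\end{equation}
Note that $\re\mu\ge\max(|k|,|\mu|/\sqrt2)$, so $|\eta|\le1$ and $|\fm|\le1$.

\begin{lemma}\label{lift}
The operators $Z$ and $\cT$ extend continuously to all $a\in L_2(\Gamma_T)$
satisfying \eqref{flux}, and
\begin{equation}\label{lift1}
\|Za\|_{L_2(\cO_T)}+\|\cT a-\Op(\fm)a\|_{L_2(\Gamma_T)}\le C|a|_* .
\end{equation}
If in addition $|a|\le2M$, then
\begin{equation}\label{lift2}
\|Za\|_{L_4(\cO_T)}\le C|a|_*^{1/3},\qquad
\|Za\|_{L_\infty(0,T;L_2(\cO))}\le C .
\end{equation}
\end{lemma}

\begin{proof}
By truncation in time and mollification, we may take
$a\in C_c^\infty(\Gamma_T)$. We construct an approximation $w_0$ of $w$ near
each component of $\Gamma$.

\emph{Step 1. The flat problem.} For $r\ge0$ set
\[
E(r)=\int_0^re^{-|k|(r-r')}e^{-\mu r'}dr',\qquad
\hat\psi=\eta E\,\hat a,\qquad\hat q=-2\nu|k|e^{-|k|r}\hat a,
\]
and $U=(\partial_r\psi,-\partial_s\psi)$. We have
\begin{gather*}
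|E|\le re^{-|k|r},\qquad E'=e^{-\mu r}-|k|E,\qquad
E''=-\mu e^{-\mu r}-|k|E',\\
\mu^2E-E''=(\mu+|k|)e^{-|k|r},\qquad
i\sigma\hat\psi=-2ik\nu\,(e^{-|k|r}-e^{-\mu r})\,\hat a .
\end{gather*}
It follows that, in the flat variables $(s,r)$,
\begin{equation}\label{flat}
\begin{gathered}
\partial_tU-\nu\Delta U+\nabla q=0,\qquad\dv U=0,\\
U_2=0,\qquad\partial_rU_1=2\partial_sa,\qquad U_1=\Op(\eta)a
\qquad\text{at }r=0,
\end{gathered}
\end{equation}
and that
\begin{equation}\label{decay}
|\hat\psi|+|\hat U|+r|\widehat{\nabla U}|
+\frac{|\sigma|\,(|\hat\psi|+r|\hat U|)+|\hat q|}{|k|}
\le C|\hat a|\,e^{-|k|r/2}.
\end{equation}
The symbol $\eta E$ is bounded and holomorphic for $\im\sigma<0$, so
$\psi=0$ for $t\le0$ by the Paley-Wiener theorem.

Let $r_0$ be small. Choose $\chi\in C_c^\infty([0,r_0))$ equal to $1$ on
$[0,r_0/2]$, and put $U^\chi=(\partial_r(\chi\psi),-\partial_s(\chi\psi))$.
The residual $F=(\partial_t-\nu\Delta)U^\chi+\nabla(\chi q)$ is a combination
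of $\psi,\partial_t\psi,U,\nabla U,q$ whose coefficients are supported in
$r\ge r_0/2$. Since $\int_0^\infty e^{-|k|r}dr=1/|k|$, the bound
\eqref{decay} gives, with norms in $L_2(dt\,ds\,dr)$,
\begin{equation}\label{flatest}
\|U^\chi\|+\|r\nabla U^\chi\|+\|\Op(|k|^{-1})\,r\partial_tU^\chi\|+\|F\|
\le C|a|_* .
\end{equation}

\emph{Step 2. The curved wall.} Let $r$ be the distance to $\Gamma$ and
$j=1-\kappa r$, so that $dx=j\,ds\,dr$ for $r<r_0$. To a field $v$ associate
$\tilde v=(v\cdot\tau,-j\,v\cdot\bn)$. Then
$j\dv v=\partial_s\tilde v_1+\partial_r\tilde v_2$. In the frame
$(\tau,-\bn)$ we have $Dv=D\tilde v+rL_1\tilde v+L_0\tilde v$, where
$D\tilde v$ is the flat symmetric gradient and $L_i$ is a differential
operator of order $i$ with smooth coefficients.

Define $w_0(t)\in V$ by $\tilde w_0=U^\chi$. For $\varphi\in V$ the field
$\tilde\varphi$ is divergence free in $(s,r)$ and tangent to $r=0$, so
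\eqref{flat} gives
\[
\int\big(\partial_tU^\chi\cdot\tilde\varphi
+2\nu DU^\chi:D\tilde\varphi\big)ds\,dr
=-2\nu\int_\Gamma\partial_sa\,\varphi_\tau+\int F\cdot\tilde\varphi\,ds\,dr .
\]
The left-hand side differs from $(\partial_tw_0,\varphi)+\nu(w_0,\varphi)_V$
by integrals, with smooth coefficients, of products of the types
\[
r\partial_tU^\chi\,\tilde\varphi,\qquad
r\nabla U^\chi\,\nabla\tilde\varphi,\qquad U^\chi\,\nabla\tilde\varphi,\qquad
U^\chi\,\tilde\varphi,\qquad\nabla U^\chi\,\tilde\varphi,
\]
and by a boundary integral of $U^\chi\tilde\varphi$. By \eqref{flatest}, the
first four types define functionals of norm at most $C|a|_*$ in
$L_2(0,T;V')$; for the first we use the $H^{-1}$--$H^1$ duality in $s$. The
boundary integral obeys the same bound, because $|\Op(\eta)a|_*\le C|a|_*$.
An integration by parts reduces the fifth type to those already treated.

Together with \eqref{harm} and \eqref{w}, this shows that $w_1=w-w_0$
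satisfies $w_1(0)=0$ and
$\|\partial_tw_1+\nu Aw_1\|_{L_2(0,T;V')}\le C|a|_*$. Therefore
\begin{equation}\label{w1}
\|w_1\|_\cX+\|\partial_tw_1\|_{L_2(0,T;V')}\le C|a|_*,\qquad
\cT a=\cH a+\Op(\eta)a+w_1\cdot\tau .
\end{equation}
Now \eqref{lift1} follows from \eqref{harm}, \eqref{flatest} and \eqref{w1}.

\emph{Step 3. Bounded data.} From each quadrant of the $(\sigma,k)$ plane, the
symbols $\eta E$, $\eta E'$ and $\eta kE$ extend holomorphically to
$|\arg(\pm\sigma)|,|\arg(\pm k)|<\pi/16$. In this region
$\re\mu\ge c|k|$ with $c>0$, so they are bounded uniformly in $r\le r_0$.
Cauchy's estimates bound their derivatives
$\sigma^lk^{l'}\partial_\sigma^l\partial_k^{l'}$ for $l,l'\le1$. After a
smooth cutoff near $k=0$, the Marcinkiewicz theorem \cite[Ch.~IV]{Ste} makes
them $L_8(\R^2)$ multipliers. A continuous multiplier restricts to a
multiplier on a closed subgroup \cite{Sae}, here
$\R\times(2\pi/L)\mathbb Z$. Hence
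$\|\nabla h+w_0\|_{L_8(\cO_T)}\le C$. Interpolation with the $L_2$ bound,
together with \eqref{w1}, gives the first estimate in \eqref{lift2}.

After an integration by parts in $s$, the forcing in \eqref{w} has norm at
most $C\|a(t)\|_{L_2(\Gamma)}$ in $V_{-7/4}$. Duhamel's formula and
\eqref{semi} give
\begin{equation}\label{wreg}
\|w\|_{L_\infty(0,T;V_{1/8})}+\|\partial_tw\|_{L_\infty(0,T;V_{-2})}\le C,
\end{equation}
which implies the second estimate in \eqref{lift2}.
\end{proof}

The field $Za$ is divergence free with normal trace $a$. The restrictions of
$Za$ and $\cT a$ to $(0,t)$ depend only on the restriction of $a$. Hence they
have predictable versions when $a$ is predictable.

\begin{definition}\label{def}
Let $(a,b,\beta)\in\cR$, and put
\[
g=\nu b+\beta,\qquad z=Za,\qquad f=g-a\,\cT a .
\]
The state is $y=z+u$, where $u$ is adapted, has paths in $\cX$, and satisfies
\begin{equation}\label{state}
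\begin{aligned}
(u(t),\varphi)={}&(y_0,\varphi)+\int_0^t\Big[-\nu(u,\varphi)_V
+B(y,y,\varphi)+\int_\Gamma(f-au_\tau)\varphi_\tau\Big]dt'\\
&+\int_0^t(G(t',y),\varphi)\,d\cW_{t'}
\end{aligned}
\end{equation}
a.s., for all $t\in[0,T]$ and $\varphi\in V$.
\end{definition}

\begin{remark}\label{rem}
If $a\in L_2(0,T;H^{1/2}(\Gamma))$, then \eqref{w} shows that
$Za\in L_2(0,T;H^1(\cO))$, with tangential trace $\cT a$. In that case
\[
-((y\cdot\nabla)y,\varphi)=B(y,y,\varphi)-\int_\Gamma a\,y_\tau\varphi_\tau,
\]
and \eqref{state} is the weak formulation of \eqref{NS} used in \cite{CC23}.
In general $y_0$ is the initial value of the projection of $y$ onto $H$. It is
the initial velocity itself when $a$ is continuous in time and $a(0)=0$.

The state determines the pair $(a,g)$. Indeed $a=y\cdot\bn$, and then
\eqref{state} determines $g$, because every smooth function on $\Gamma$ equals
$\varphi_\tau$ for some $\varphi\in V$.
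\end{remark}

We study \eqref{state}, with $y=z+u$, for arbitrary predictable data $(z,a,f)$
such that, for a constant $\Lambda$,
\begin{equation}\label{data}
|a|\le M,\qquad\|z\|_{L_4(\cO_T)}+\|f\|_{L_2(\Gamma_T)}\le\Lambda
\qquad\text{a.s.}
\end{equation}

\begin{lemma}\label{aux}
Under \eqref{data}, equation \eqref{state} has a unique solution, and
$\E\|u\|_\cX^4\le C_\Lambda$. If $G=0$ and $y_0$ is deterministic, then
$\|u\|_\cX\le C_\Lambda$ a.s.

Let $u_n$ and $u_n'$ correspond to data $(z_n,a_n,f_n)$ and
$(z_n',a_n',f_n')$ with a common $\Lambda$, and put
\[
\rho_n=\Pi\big(f_n-f_n'-(a_n-a_n')\,u_n'\cdot\tau\big).
\]
If $\|z_n-z_n'\|_{L_4(\cO_T)}+\|\rho_n\|_\cX\to0$ in probability, then
$\|u_n-u_n'\|_\cX\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1. Moments.} It\^o's formula, \eqref{lady}, \eqref{B} and Young's
inequality give
\[
d\|u\|_2^2+\nu\|u\|_V^2\,dt\le p\,(1+\|u\|_2^2)\,dt+2(G(t,y),u)\,d\cW_t,
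\]
where $p=C(1+\|z\|_4^4+\|f\|_{L_2(\Gamma)}^2)$. By \eqref{data},
$\int_0^Tp\le C_\Lambda$ a.s. Set
$X(t)=e^{-\int_0^tp}(1+\|u(t)\|_2^2)$. Then
\[
X(t)+\nu e^{-C_\Lambda}\int_0^t\|u\|_V^2\le X(0)+\mathcal M_t,
\]
where $\mathcal M$ is a local martingale with quadratic variation at most
$C\int_0^t(X^2+\|z\|_4^4)$. We square, localize, and apply the inequalities of
Doob and Gronwall. This proves both bounds.

\emph{Step 2. Comparison.} Put
\[
e_n=u_n-u_n'-\rho_n,\qquad\xi_n=z_n-z_n'+\rho_n,\qquad Y_n=y_n'+\xi_n .
\]
Then $y_n=Y_n+e_n$ and $e_n(0)=0$. The boundary force in the equation for
$e_n$ is $-a_n(e_n+\rho_n)\cdot\tau$. By \eqref{B},
\begin{multline*}
|B(y_n,y_n,e_n)-B(y_n',y_n',e_n)|\\
\le C\big[\|Y_n\|_4\|e_n\|_4+\|\xi_n\|_4(\|Y_n\|_4+\|y_n'\|_4)\big]\|e_n\|_V .
\end{multline*}
Hence
\[
d\|e_n\|_2^2+\nu\|e_n\|_V^2dt\le(p_n\|e_n\|_2^2+\eps_n)\,dt
+2(G(t,y_n)-G(t,y_n'),e_n)\,d\cW_t,
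\]
where
\[
p_n=C(1+\|Y_n\|_4^4),\qquad
\eps_n=C\|\xi_n\|_4^2(1+\|Y_n\|_4^2+\|y_n'\|_4^2)+C\|\rho_n\|_V^2 .
\]
Stop when $\int_0^tp_n$ reaches $R$ or $\int_0^t\eps_n$ reaches $\delta$.
Multiply by $e^{-\int_0^tp_n}$, and use \eqref{G} with the
Burkholder-Davis-Gundy and Gronwall inequalities. Up to the stopping time, the
squared $\cX$ norm of $e_n$ then has expectation at most $Ce^R\delta$. So, for
$\ell>0$,
\[
P(\|e_n\|_\cX>\ell)\le P\Big(\int_0^Tp_n\ge R\Big)
+P\Big(\int_0^T\eps_n\ge\delta\Big)+Ce^R\delta\,\ell^{-2}.
\]
By Step 1 and the hypothesis, $\int_0^Tp_n$ is bounded in probability and
$\int_0^T\eps_n\to0$ in probability. Let $n\to\infty$, then $\delta\to0$, then
$R\to\infty$. This proves the last assertion, and with it uniqueness.

\emph{Step 3. Existence.} Suppose first that $\|z(t)\|_4$ and
$\|f(t)\|_{L_2(\Gamma)}$ are bounded. The drift $F:V\to V'$ in \eqref{state}
is then continuous and satisfies
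\begin{gather*}
\langle F(v)-F(v'),v-v'\rangle\le C(1+\|v'\|_4^4)\|v-v'\|_2^2,\\
\langle F(v),v\rangle\le-\tfrac\nu2\|v\|_V^2+C(1+\|v\|_2^2),\\
\|F(v)\|_{V'}^2\le C(1+\|v\|_V^2)(1+\|v\|_2^2).
\end{gather*}
Under these conditions, \eqref{lady}, \eqref{G} and $y_0\in L_4(\Omega;H)$, an
adapted solution with paths in $\cX$ exists by \cite[Theorem 1.1]{LR}. In
general, replace $z$ and $f$ by zero at the times where one of the two norms
exceeds $n$. By Step 2 the corresponding solutions are Cauchy in probability
in $\cX$, and their limit solves \eqref{state}.
\end{proof}

\begin{theorem}\label{wp}
Every control in $\cR$ has a unique state, and $\E\|u\|_\cX^4\le C$. Let
$(a_n,b_n,\beta_n)$ and $(a,b,\beta)$ belong to $\cR$, and put $d_n=a_n-a$.
If, almost surely,
\begin{equation}\label{crit}
|d_n|_*\to0,\qquad g_n-d_n\cT d_n\wto g\quad\text{weakly in }L_2(\Gamma_T),
\end{equation}
then $y_n\to y$ in $\cY$. In particular, the state depends continuously on
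$(a,b,\beta)\in\cR$ for the norm of $L_2(\Omega\times\Gamma_T)$.
\end{theorem}

\begin{proof}
Lemma \ref{lift} gives \eqref{data} with a fixed $\Lambda$, so Lemma
\ref{aux} applies. Under \eqref{crit}, $Zd_n\to0$ in $L_4(\cO_T)$ and
$d_n\wto0$ weakly-$*$ in $L_\infty(\Gamma_T)$. Thus
\[
f_n-f-d_nu_\tau=(g_n-d_n\cT d_n-g)-a\cT d_n-d_n(\cT a+u_\tau)\wto0
\]
in $L_2(\Gamma_T)$, a.s. Lemmas \ref{Pi} and \ref{aux} give $u_n\to u$ in
$\cX$ in probability. The fourth moment bound gives convergence in $\cY$. The
last assertion follows by passing to a.s.\ convergent subsequences.
\end{proof}

\section{The effective wall force}\label{sec4}

By \eqref{crit}, an oscillation $d_n$ acts on the flow through the weak limit
of $-d_n\cT d_n$. Let $\cS=\Op(-\re\fm)$. Since
$\fm(-\sigma,-k)=\overline{\fm(\sigma,k)}$, the operator $\cS$ is real and
symmetric, and $\Op(\fm)+\cS$ is real and skew-symmetric. In this section
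$\|\cdot\|$ is the $L_2$ norm in $(t,s)$.

\begin{lemma}\label{quad}
Let $\theta\in C_c^\infty(\Gamma_T)$ and $d\in L_2(\Gamma_T)$ be real, and let
$d$ satisfy \eqref{flux}. Then
\begin{align}
\Big|\int_{\Gamma_T}\theta^2d\,\cT d\Big|
&\le c_*\int_{\Gamma_T}\theta^2d^2+C_\theta\|d\|\,|d|_*,\label{Q1}\\
\Big|\int_{\Gamma_T}\theta\,d\,(\cT d+\cS d)\Big|
&\le C_\theta\|d\|\,|d|_* .\label{Q2}
\end{align}
If $\theta$ is supported over one component of $\Gamma$, of length $L$, and
\begin{equation}\label{wave}
e_k^\pm=k^{-1}\partial_s\big[\theta\sin(ks\pm2\Phi^{3/2}\nu k^2t)\big],
\qquad k\in(2\pi/L)\mathbb N,
\end{equation}
then $|e_k^\pm|_*+\|(\cS\mp c_*)e_k^\pm\|\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1. The constant.} Put $x=\sigma/(\nu k^2)$ and
$\sqrt{1+ix}=p+iq$. Then $p\ge1$, $q^2=p^2-1$ and $x=2pq$. By \eqref{symb},
\[
-\re\fm=\sgn k\;\frac{2q}{(p+1)^2+q^2}=\sgn k\;\frac q{p(p+1)},\qquad
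(\re\fm)^2=\frac{p-1}{p^2(p+1)} .
\]
The logarithmic derivative of the last fraction is $2/(p^2-1)-2/p$. So the
maximum is attained where $p^2=p+1$, that is, at $p=\Phi$. Its value is
$\Phi^{-5}$, and there $|x|=2\Phi^{3/2}$. Thus
\begin{equation}\label{max}
|\re\fm|\le c_*,\qquad-\re\fm(\pm2\Phi^{3/2}\nu k^2,k)=\pm c_*
\quad\text{for }k>0 .
\end{equation}

\emph{Step 2. Localization.} The derivative of
$(\sqrt{1+ix}-1)/(\sqrt{1+ix}+1)$ is $O((1+|x|)^{-3/2})$. Hence
$|\partial_k\fm|\le C/|k|$ and $|\partial_\sigma\fm|\le C/k^2$. Using these
bounds if $|k|\ge2|k'|+1$, and $|\fm|\le1$ otherwise, we get
\begin{equation}\label{lip}
|\fm(\sigma+\sigma',k+k')-\fm(\sigma,k)|
\le C\,\frac{1+|\sigma'|+|k'|}{1+|k|}.
\end{equation}
Multiplication by $\theta$ is convolution with the rapidly decreasing function
$\hat\theta$. Young's inequality and \eqref{lip} therefore give
\begin{equation}\label{comm}
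\|[\Op(\fm),\theta]d\|+\|[\cS,\theta]d\|\le C_\theta|d|_* .
\end{equation}
By \eqref{lift1} and \eqref{comm}, $\int\theta^2d\,\cT d$ equals
$-\int\theta d\,\cS(\theta d)$ up to the error allowed in \eqref{Q1}. So
\eqref{Q1} follows from \eqref{max}. The skew-symmetric operator
$\mathcal N=\Op(\fm)+\cS$ satisfies
$2\int\theta d\,\mathcal Nd=\int d\,[\theta,\mathcal N]d$, which gives
\eqref{Q2}.

Finally, $e_k^\pm$ is the real part of $\theta e^{i(\sigma t+ks)}$, with
$\sigma=\pm2\Phi^{3/2}\nu k^2$, up to a uniform error $O(1/k)$. The Fourier
transform of this function is $\hat\theta$ translated to $(\sigma,k)$. So its
norm $|\cdot|_*$ tends to zero, and \eqref{max} and \eqref{lip} give
$\|(\cS\mp c_*)e_k^\pm\|=O(1/k)$.
\end{proof}

A single wave of amplitude $M$ has variance $M^2/2$, so it produces only half
of the force $c_*M^2$. To reach the full value, $|a|$ must be close to $M$
almost everywhere while its spectrum stays near the parabola in \eqref{max}.
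The next lemma shows that these two requirements are compatible.

\begin{lemma}\label{block}
Let $Q\subset\Gamma_T$ be the product of an open interval and an open arc. Let
$\bar a,\bar\beta\in\R$ satisfy $|\bar\beta|\le c_*(M^2-\bar a^2)$. Then there
are $d_n\in C_c^\infty(Q)$ satisfying \eqref{flux} and $|\bar a+d_n|\le M$,
such that
\[
|d_n|_*\to0,\qquad\|\cS d_n-c_*\sgn(\bar\beta)\,d_n\|\to0,\qquad
d_n^2\wto\frac{|\bar\beta|}{c_*}1_Q\quad\text{in }L_2(\Gamma_T).
\]
\end{lemma}

\begin{proof}
If $\bar\beta=0$, take $d_n=0$. Otherwise $|\bar a|<M$; let $\pm$ be the sign
of $\bar\beta$. For $\eps>0$, let $X_\eps$ be the set of $d\in C_c^\infty(Q)$
satisfying \eqref{flux} and
\[
|\bar a+d|<M,\qquad|d|_*+\|(\cS\mp c_*)d\|<\eps .
\]
This set contains $0$. We claim that the functional
$I(d)=\int_Q(M^2-(\bar a+d)^2)$ has infimum zero on $X_\eps$.

Take $d\in X_\eps$ and $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. Form the
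waves \eqref{wave} with amplitude
\[
\theta=\chi\,\frac{M^2-(\bar a+d)^2}{4M}\le\frac{M-|\bar a+d|}2 .
\]
They satisfy \eqref{flux} and $|e_k^\pm|\le\theta+O(1/k)$. By Lemma
\ref{quad}, $d+e_k^\pm\in X_\eps$ for large $k$. By the Riemann-Lebesgue
lemma, $I(d+e_k^\pm)\to I(d)-\frac12\int\theta^2$. Letting $\chi$ increase to
$1$ and using the Cauchy-Schwarz inequality, we obtain
\[
\inf_{X_\eps}I\le I(d)-\frac{I(d)^2}{32M^2|Q|}
\qquad\text{for every }d\in X_\eps .
\]
Along a minimizing sequence this forces $\inf_{X_\eps}I=0$.

Choose $d_n'\in X_{1/n}$ with $I(d_n')\to0$. Then $d_n'\wto0$ and
$(\bar a+d_n')^2\to M^2$ in $L_1(Q)$. Hence
$(d_n')^2\wto(M^2-\bar a^2)1_Q$. The functions $d_n=\vartheta d_n'$, where
$\vartheta\in(0,1]$ and $\vartheta^2=|\bar\beta|/(c_*(M^2-\bar a^2))$, have
all the required properties.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under the assumptions of Section \ref{sec2}, the following hold.
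\begin{enumerate}
\item[(i)] If the states of $(a_n,b_n,\beta_n)\in\cR$ converge to $y$ in
$\cY$, then $y$ is the state of some $(a,b,\beta)\in\cR$ with
\[
\cC(a,b,\beta)\le\liminf_{n\to\infty}\cC(a_n,b_n,\beta_n).
\]
\item[(ii)] For every $(a,b,\beta)\in\cR$ there are smooth controls
$(a_n,b_n)\in\cA$ whose states converge in $\cY$ to the state of
$(a,b,\beta)$, and such that $\cC(a_n,b_n,0)\to\cC(a,b,\beta)$.
\end{enumerate}
Consequently, the states of $\cR$ form the closure of the states of $\cA$. For
every $y_d\in\cY$,
\begin{equation}\label{inf}
\inf\{J(a,b):(a,b)\in\cA\text{ smooth}\}=\inf_\cA J=\inf_\cR\bar J .
\end{equation}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

\emph{Step 1. The limit control.} Pass to a subsequence that realizes the
lower limit. A divergence free field satisfies
$\|v\cdot\bn\|_{H^{-1/2}(\Gamma)}\le C\|v\|_2$. So $a=y\cdot\bn$ and
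$d_n=a_n-a$ satisfy $\E|d_n|_*^2\to0$, and $a_n\wto a$ weakly-$*$ in
$L_\infty(\Omega\times\Gamma_T)$. Along a further subsequence, weakly in
$L_2(\Omega\times\Gamma_T)$,
\begin{equation}\label{limits}
b_n\wto b,\qquad\beta_n\wto\beta',\qquad|\beta_n|\wto v',\qquad
d_n^2\wto v,\qquad-d_n\cT d_n\wto\beta'' .
\end{equation}
All the limits are predictable, $(a,b)\in\cA$, and $|\beta'|\le v'$.

Multiply \eqref{Q1}, applied to $d_n$, by the indicator of an event $\Omega'$,
and take expectations. In the limit,
\[
\Big|\E\,1_{\Omega'}\int_{\Gamma_T}\theta^2\beta''\Big|
\le c_*\,\E\,1_{\Omega'}\int_{\Gamma_T}\theta^2v .
\]
Since $\Omega'$ and $\theta$ are arbitrary, $|\beta''|\le c_*v$ a.e. Put
$\beta=\beta'+\beta''$. Then
\begin{equation}\label{lsc}
a^2+\frac{|\beta|}{c_*}\le a^2+v+\frac{v'}{c_*}
=\text{weak-}\!\lim_{n\to\infty}\Big(a_n^2+\frac{|\beta_n|}{c_*}\Big)\le M^2 .
\end{equation}
So $(a,b,\beta)\in\cR$. The inequality for $\cC$ follows from \eqref{lsc} and
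the weak lower semicontinuity of the norm of $b_n$.

\emph{Step 2. The limit equation.} By \eqref{lift1},
$u_n\to u:=y-Za$ in $\cY$. Fatou's lemma and Theorem \ref{wp} show that the
norm of $u$ in $L_\infty(0,T;H)\cap L_2(0,T;V)$ has a finite fourth moment. By
\eqref{lady}, $u_n\cdot\tau\to u_\tau$ in $L_2(\Omega\times\Gamma_T)$.
Expanding $a_n=a+d_n$, we find
\[
\nu b_n+\beta_n-a_n\cT a_n-a_n\,u_n\cdot\tau\ \wto\
\nu b+\beta-a\cT a-au_\tau .
\]
Let $\varphi$ be an eigenfunction of $A$. Since $\varphi$ is smooth,
$B(y_n,y_n,\varphi)\to B(y,y,\varphi)$ in $L_1(\Omega\times(0,T))$. The
stochastic integrals converge by \eqref{G}. Thus \eqref{state} holds for
a.e.\ $(\omega,t)$, first for eigenfunctions and then for all $\varphi\in V$.
Its drift belongs to $L_2(\Omega\times(0,T);V')$. By the variational It\^o
theorem \cite[Theorem 4.2.5]{LRbook}, $u$ has an adapted $H$-continuous
version, which satisfies \eqref{state} for all $t$. Hence $y$ is the state of
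$(a,b,\beta)$.

\emph{Step 3. Reduction to step controls.} Both the state and $\cC$ are
continuous on $\cR$ for the $L_2$ norm. We use this twice.

First, every $(a,b)\in\cA$ is an $L_2$ limit of smooth controls. Extend it by
zero to $t<0$, and convolve with probability kernels in $s$ and in $t$, the
second one supported in $(1/n,2/n)$. This preserves the bounds, \eqref{flux}
and predictability. So it is enough to find a sequence in $\cA$.

Second, consider finite partitions of $\Omega\times(0,T]$ into sets
$\Omega_i\times(t_i,t_i']$ with $\Omega_i\in\mathcal F_{t_i}$, and of $\Gamma$
into arcs $\Gamma_l$. Sets of the first kind generate the predictable
$\sigma$-algebra. So $(a,b,\beta)$ is an $L_2$ limit of its averages over the
cells $\Omega_i\times(t_i,t_i']\times\Gamma_l$ of such partitions. Averaging
preserves \eqref{flux}, and it preserves the pointwise constraints because
they are convex. By a diagonal argument, we may assume that $(a,b,\beta)$ is
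constant on each cell.

\emph{Step 4. The oscillating controls.} Let $d_n^{il}$ be given by Lemma
\ref{block} on $(t_i,t_i')\times\Gamma_l$, for the values of $a$ and $\beta$
on the corresponding cell. Put
\[
d_n=\sum_{i,l}1_{\Omega_i}\,d_n^{il}.
\]
This process is predictable, and $(a+d_n,b)\in\cA$. For fixed $\omega$, the
nonzero terms of the sum have disjoint supports. Therefore
\[
|d_n|_*\to0,\qquad d_n^2\wto|\beta|/c_*,\qquad d_n\cS d_n\wto\beta .
\]
By \eqref{Q2}, $-d_n\cT d_n\to\beta$ in distributions. This sequence is
bounded in $L_2(\Gamma_T)$, so it converges weakly there. Thus \eqref{crit}
holds with $g_n=\nu b$ and $g=\nu b+\beta$, and the states converge by Theorem
\ref{wp}. Finally,
$\E\int(a+d_n)^2\to\E\int(a^2+|\beta|/c_*)$, which is the convergence of the
costs.
\end{proof}

\begin{remark}
For $N=0$ the state determines $(a,\beta)$, by Remark \ref{rem}. So the set of
states of $\cA$ is not closed, and the description of its closure is false for
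every constant other than $c_*$.
\end{remark}

\section{Solution to the control problem}\label{sec5}

Minimizing sequences may also oscillate in $\omega$. We show that this does
not happen to their states when the target is generic.

\begin{theorem}\label{generic}
There is a dense $G_\delta$ set of targets $y_d\in\cY$ for which $(\bar\cP)$
has a unique solution $(a^*,b^*,\beta^*)$. For these targets, the states of
every minimizing sequence of $(\cP)$ or $(\bar\cP)$ converge in $\cY$ to the
optimal state, and $(\cP)$ has a solution if and only if $\beta^*=0$.
\end{theorem}

\begin{proof}
The function
\[
\Psi(y_d)=\tfrac12\|y_d\|_\cY^2-\inf_\cR\bar J
=\sup_\cR\big\{(y,y_d)_\cY-\tfrac12\|y\|_\cY^2-\cC\big\}
\]
is convex. It is Lipschitz because the states are bounded in $\cY$. By
Asplund's theorem \cite{Asp}, a continuous convex function on a Hilbert space
is Fr\'echet differentiable on a dense $G_\delta$ set. Let $y_d$ belong to
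this set, and put $y^*=\nabla\Psi(y_d)$.

Let $y_n$ be the states of controls whose costs exceed the infimum by
$\eps_n\to0$. For every $\xi\in\cY$ we have
$\Psi(y_d+\xi)\ge\Psi(y_d)-\eps_n+(y_n,\xi)_\cY$. Hence
\[
(y_n-y^*,\xi)_\cY\le\eps_n+o(\|\xi\|_\cY),
\]
with a remainder independent of $n$. Take the supremum over
$\|\xi\|_\cY=\delta$, divide by $\delta$, and let $n\to\infty$ and then
$\delta\to0$. This gives $y_n\to y^*$. By \eqref{inf}, the argument covers
minimizing sequences of $(\cP)$ as well. By Theorem \ref{main}(i), $y^*$ is
the state of a solution of $(\bar\cP)$.

All solutions have the state $y^*$, and so they share $a$ and $g=\nu b+\beta$.
The relaxed controls with given $(a,g)$ form a convex set on which $\cC$ is
strictly convex. This proves uniqueness. The last assertion follows from
\eqref{inf}.
\end{proof}

\begin{theorem}\label{determ}
Let $G=0$, and let $y_0$, $y_d$ and the controls be deterministic. Then
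$(\bar\cP)$ has a solution for every $y_d\in L_2(\cO_T)$.
\end{theorem}

\begin{proof}
Take a minimizing sequence with $d_n=a_n-a\wto0$ weakly-$*$ in
$L_\infty(\Gamma_T)$. Oscillations in time may now prevent $|d_n|_*\to0$.
Write $y_n=\nabla h_n+w_n+u_n$ as in \eqref{w}. The sequence $u_n$ is bounded
in $\cX\cap H^1(0,T;V')$, and $w_n$ satisfies \eqref{wreg}. By the Aubin-Lions
lemma and \eqref{lady}, along a subsequence $w_n$ and $u_n$ converge strongly
in $L_2(\cO_T)$, and $u_n\cdot\tau$ converges strongly in $L_2(\Gamma_T)$.
Only $\nabla h_n$ may fail to converge strongly.

Since $(\nabla h_n\cdot\nabla)\nabla h_n$ is a gradient, for smooth
$\varphi\in V$ we have
\[
B(\nabla h_n,\nabla h_n,\varphi)=\int_\Gamma a_n\,\cH a_n\,\varphi_\tau,
\]
first for smooth $a_n$ and then by density. These two terms cancel in
\eqref{state}. The remaining terms pass to the limit, except for
$-a_n\cT'a_n$, where $\cT'=\cT-\cH$. By \eqref{w1} and the Aubin-Lions lemma,
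$\cT'-\Op(\eta)$ is compact on $L_2(\Gamma_T)$.

For fixed $\xi'=(\sigma',k')$, the symbol
$\eta_{\xi'}=\eta(\cdot+\xi')-\eta$ tends to zero at infinity. For large $|k|$
this follows from \eqref{lip}. For bounded $k$ it holds because $\eta\to0$ as
$|\sigma|\to\infty$. Since $\hat d_n\to0$ pointwise and boundedly,
$\Op(\eta_{\xi'})d_n\to0$ in $L_2$. By dominated convergence,
\[
\|[\Op(\eta),\theta]d_n\|_{L_2}\le C\sum_{k'}\int|\hat\theta(\xi')|\,
\|\Op(\eta_{\xi'})d_n\|_{L_2}\,d\sigma'\to0 .
\]
As $\re\eta=\re\fm$, inequality \eqref{Q1} holds for $\cT'$ and $d_n$ with an
error that tends to zero. Take the limits \eqref{limits} with $\cT'$ in place
of $\cT$. Then \eqref{lsc} holds, and $y_n$ converges weakly to the state of
$(a,b,\beta'+\beta'')\in\cR$. This control is optimal, by \eqref{lsc} and the
weak lower semicontinuity of norms.
\end{proof}

We turn to the consequences for the original problem. Put
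\[
b_*=\frac{\nu\lambda_1}{2c_*\lambda_2}.
\]

\begin{theorem}\label{threshold}
For every target, every solution $(a,b)$ of $(\cP)$ satisfies $|a|=M$ a.e.\ on
the set $\{|b|>b_*\}\subset\Omega\times\Gamma_T$.
\end{theorem}

\begin{proof}
On the set $S=\{|a|<M,\ |b|>b_*\}$ put
\[
\beta=\sgn(b)\min\{c_*(M^2-a^2),\ \nu(|b|-b_*)\},
\]
and put $\beta=0$ elsewhere. With $b'=b-\beta/\nu$, the control
$(a,b',\beta)\in\cR$ has the same state as $(a,b)$. The integrand of
\eqref{relcost} changes by $\lambda_2|\beta|(2b_*-|b|-|b'|)/(2\nu)$, which is
negative on $S$. By \eqref{inf}, $S$ is a null set.
\end{proof}

\begin{theorem}\label{nonex}
Let $G=0$, let $y_0\in H$ be deterministic, and let $\Gamma$ be connected.
There is a smooth deterministic field $\bar y_d$ such that, whenever
$\|y_d-\bar y_d\|_\cY\le1$, problem $(\cP)$ has no solution with
\begin{equation}\label{reg}
a(t)\in H^{1/2}(\Gamma)\qquad\text{for a.e. }(\omega,t).
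\end{equation}
In particular, no solution has $y\in L_2(0,T;H^1(\cO))$ a.s. Moreover, $J$ has
no minimum on any subset of $\cA$ that contains the smooth controls and whose
elements satisfy \eqref{reg}.
\end{theorem}

\begin{proof}
The last two assertions follow from the first, by the trace theorem and
\eqref{inf}. We show that any $(a,b)\in\cA$ satisfying \eqref{reg} is improved
by adding a small force $\beta$. The set $\{|a|<M\}$ on which this force can
act may be very small, so the estimates must use only its $L_1(\Gamma)$ norm.

\emph{Step 1. The variation.} Let $\ell(t)=\int_\Gamma(M^2-a^2)\,d\gamma$. We
claim that $\ell>0$ a.e. If $\ell(t)=0$, then $a(t)$ takes only the values
$\pm M$, and it is not constant by \eqref{flux}. The function
$s'\mapsto\int_\Gamma|a(t,s+s')-a(t,s)|\,ds$ is continuous, subadditive and
not identically zero, so it is at least $c|s'|$ near zero for some $c>0$.
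Since $a(t)$ is two-valued, the same lower bound holds with the integrand
squared. Hence the $H^{1/2}$ seminorm of $a(t)$ is infinite, and the claim
follows from \eqref{reg}.

For $0<\delta<\min(1,T)$ and $\eps>0$, put
\[
\zeta=\frac{M^2-a^2}{\ell}\;1_{\{t>T-\delta,\ c_*\ell\ge\eps\}} .
\]
Then $(a,b,\eps\zeta)\in\cR$ and $\zeta\ge0$. As $\eps\to0$,
$\int_\Gamma\zeta$ increases to $1_{\{t>T-\delta\}}$. Let $y^\eps$ be the
state of $(a,b,\eps\zeta)$. The quotient $q=(y^\eps-y)/\eps\in\cX$ vanishes
for $t\le T-\delta$ and solves
\begin{equation}\label{q}
\frac d{dt}(q,\varphi)+\nu(q,\varphi)_V=B(y^\eps,q,\varphi)+B(q,y,\varphi)
+\int_\Gamma(\zeta-aq_\tau)\varphi_\tau .
\end{equation}
By Lemmas \ref{lift} and \ref{aux}, $y$ and $y^\eps$ are bounded in
$L_4(\cO_T)\cap L_\infty(0,T;L_2(\cO))$. Here and below the constants are
independent of $\omega,a,b,\eps,\delta$ and $y_d$.

\emph{Step 2. Size of the response.} Write $q=\rho+e$ with $\rho=\Pi\zeta$.
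Since $V_{9/8}\subset C(\overline\cO)$ and $\|\zeta(t)\|_{L_1(\Gamma)}\le1$,
the forcing of $\rho$ is bounded in $V_{-9/8}$. By \eqref{semi},
\[
\|\rho(t)\|_4+\|\rho(t)\|_{L_2(\Gamma)}\le C\|\rho(t)\|_{V_{5/8}}
\le C\int_0^\delta t^{-7/8}dt\le C\delta^{1/8}.
\]
With $p=1+\|y\|_4^2+\|y^\eps\|_4^2$, the energy inequality for $e$ reads
\[
\frac d{dt}\|e\|_2^2+\nu\|e\|_V^2\le Cp^2\|e\|_2^2+C\delta^{1/4}p .
\]
We have $\int_0^Tp^2\le C$ and $\int_{T-\delta}^Tp\le C\delta^{1/2}$, so
$\|e\|_\cX\le C\delta^{3/8}$. By \eqref{lady} and H\"older's inequality,
$\int_{T-\delta}^T\|e\|_{L_2(\Gamma)}\le C\delta^{3/4}\|e\|_\cX$. Altogether,
\begin{equation}\label{qest}
\sup_t\|q\|_2\le C\delta^{1/8},\qquad
\int_{T-\delta}^T\big(\|q\|_2+\|q\|_{L_2(\Gamma)}\big)dt\le C\delta^{9/8}.
\end{equation}

\emph{Step 3. The target.} In the coordinates of Lemma \ref{lift}, let
\[
\psi=\chi(r)\big(r+\tfrac12(\alpha-\kappa)r^2\big),\qquad
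\tilde v=(\partial_r\psi,-\partial_s\psi).
\]
The field $v\in V$ is smooth. On $\Gamma$ it satisfies $v_\tau=1$ and
$2D(v)\bn\cdot\tau=-\partial_r^2\psi-\kappa=-\alpha$. Hence $v$ belongs to the
domain of $A$. Put $F=v+\nu(T-t)Av$. Testing \eqref{q} with $(T-t)v$ and using
\eqref{qest}, we obtain
\[
\int_0^T(q,F)\,dt\ge\int_{T-\delta}^T(T-t)\int_\Gamma\zeta\,d\gamma\,dt
-C\delta^{17/8}.
\]
The first term on the right tends to $\delta^2/2$ as $\eps\to0$. Fix $\delta$
with $C\delta^{1/8}\le1/4$. Then $\liminf_{\eps\to0}(q,F)_\cY\ge\delta^2/4$.

Let $\bar y_d=RF$ with $R>0$, and let $\|y_d-\bar y_d\|_\cY\le1$. Then
\[
\frac{\bar J(a,b,\eps\zeta)-J(a,b)}\eps
=\Big(\frac{y+y^\eps}2-y_d,\,q\Big)_\cY
+\frac{\lambda_1}{2c_*}\,\E\int_{\Gamma_T}\zeta\ \le\ C-R\,(q,F)_\cY .
\]
Fix $R>4C/\delta^2$; this choice does not depend on $(a,b)$. The right-hand
side is then negative for small $\eps$. By \eqref{inf}, $(a,b)$ does not solve
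$(\cP)$.
\end{proof}

\section{Conclusion and discussion}

At a Navier-slip wall, bounded injection and suction also acts as a tangential
actuator. One unit of variance of the normal velocity yields at most
$\Phi^{-5/2}$ units of tangential force. Superposed travelling waves attain
this rate in the limit, up to the full variance $M^2-a^2$ that the constraint
allows. The state equation, the constraint and the cost of $(\bar\cP)$ all
follow from this fact.

The effect persists if the bounds are not fixed in advance. Take the infimum
over $M$ and $N$ in \eqref{inf}, and minimize pointwise over the splittings of
$b+\beta/\nu$. This shows that the infimum of $J$ over all bounded controls
does not change when $\lambda_2b^2/2$ is replaced, for $|b|>b_*$, by the
linearly growing function $\lambda_2b_*(|b|-b_*/2)$. The threshold $b_*$ is
proportional to $\nu$. The effect therefore sets in earliest at small
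viscosity, the regime that motivates \cite{CC23}.

Three questions are not settled here. In the stochastic case we do not know
whether $(\bar\cP)$ is solvable on the given basis for the targets outside the
generic set. Theorem \ref{nonex} is proved only for $G=0$. Finally, it
excludes regular solutions of $(\cP)$, but leaves open whether the infimum can
be attained there by a discontinuous control that switches between $-M$ and
$M$.

\begin{thebibliography}{99}

\bibitem{AACG} P. Acevedo Tapia, C. Amrouche, C. Conca, A. Ghosh,
\emph{Stokes and Navier-Stokes equations with Navier boundary conditions},
J. Differential Equations 285 (2021), 258--320.

\bibitem{AL} N. Antoni\'c, M. Lazar, \emph{Parabolic H-measures},
J. Funct. Anal. 265 (2013), 1190--1239.

\bibitem{Asp} E. Asplund, \emph{Fr\'echet differentiability of convex
functions}, Acta Math. 121 (1968), 31--47.

\bibitem{Bar} J. Baranger, \emph{Existence de solutions pour des probl\`emes
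d'optimisation non convexe}, J. Math. Pures Appl. 52 (1973).

\bibitem{Bid} M.-F. Bidaut, \emph{Existence theorems for usual and approximate
solutions of optimal control problems}, J. Optim. Theory Appl. 15 (1975).

\bibitem{CC18} N. V. Chemetov, F. Cipriano, \emph{Injection-suction control
for two-dimensional Navier-Stokes equations with slippage}, SIAM J. Control
Optim. 56 (2018); arXiv:1706.05531.

\bibitem{CC23} N. V. Chemetov, F. Cipriano, \emph{A boundary control problem
for stochastic 2D-Navier-Stokes equations}, arXiv preprint, December 2023.

\bibitem{CC24} N. V. Chemetov, F. Cipriano, \emph{Optimal control of Newtonian
fluids in a stochastic environment}, arXiv:2409.00479.

\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi Jr., \emph{The Euler equations as
a differential inclusion}, Ann. of Math. 170 (2009), 1417--1436.

\bibitem{HF} J. Hoepffner, K. Fukagata, \emph{Pumping or drag reduction?},
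J. Fluid Mech. 635 (2009), 171--187.

\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, \emph{Small time global
controllability of Navier-Stokes equations}, arXiv:2612.24492.

\bibitem{LR} W. Liu, M. R\"ockner, \emph{SPDE in Hilbert space with locally
monotone coefficients}, J. Funct. Anal. 259 (2010), 2902--2922.

\bibitem{LRbook} W. Liu, M. R\"ockner, \emph{Stochastic Partial Differential
Equations: An Introduction}, Springer, 2015.

\bibitem{MKSK} T. Min, S. M. Kang, J. L. Speyer, J. Kim, \emph{Sustained
sub-laminar drag in a fully developed channel flow}, J. Fluid Mech. 558
(2006), 309--318.

\bibitem{PNU} N. D. Phuong, E. Nane, S. Ulusoy, \emph{Optimal Dirichlet
boundary control for 2D stochastic Navier-Stokes flows}, arXiv:2612.25192.

\bibitem{Sae} S. Saeki, \emph{Translation invariant operators on groups},
T\^ohoku Math. J. 22 (1970), 409--419.

\bibitem{Ste} E. M. Stein, \emph{Singular Integrals and Differentiability
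Properties of Functions}, Princeton University Press, 1970.

\bibitem{Tar} L. Tartar, \emph{Compensated compactness and applications to
partial differential equations}, in: Nonlinear Analysis and Mechanics,
Heriot-Watt Symposium IV, Pitman, 1979, 136--212.

\bibitem{Tay} M. E. Taylor, \emph{Partial Differential Equations II},
Springer, 1996.

\end{thebibliography}

\end{document}
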